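# Policy Teaching with Realizable Comparisons in Learning from Human Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theory of policy teaching by injected preferences lets the attacker produce comparisons with arbitrary feature differences, which no finite environment allows. We ask what the attack costs when each comparison must involve two trajectories that can occur. For RLHF with rational linear features, self-loops and a small discount factor $\gamma$, we show that enforcing a typical target to accuracy $\epsilon$ against $\overline n$ clean samples takes, up to constant factors,
$$\overline n+(\epsilon+\gamma)^{-1/(1+\nu)}$$
comparisons. Here $\nu$ is the matroid strength of the one-step feature differences. For tabular models with $A$ actions the exponent is $2/(A+2)$. DPO obeys the same law with $\gamma=0$. The hardest targets include those with rational odds, for which the exponent is $1$. We also find the exponent for random real features, and prove that any positive discount factor makes exact teaching possible in every communicating MDP.

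## 1 Introduction

Reinforcement learning from human feedback (RLHF; Ziegler et al., 2019) and direct preference optimization (DPO; Rafailov et al., 2023) fit a policy to comparisons that often come from untrusted annotators. Experiments show that a small share of poisoned comparisons can redirect the trained policy (Rando and Tramèr, 2024; Baumgärtner et al., 2024; Sieber et al., 2026).

Nika et al. (2025) bounded the number of comparisons an attacker must add to bring the learned policy within $\epsilon$ of a target. Their attacker has a *synthesis capability*: any vector can be presented as the feature difference of a comparison. Their upper bounds stay finite as $\epsilon\to0$, since this vector can be tuned continuously.

A finite contextual bandit has only finitely many feature differences. In an MDP with a small discount factor they form a Cantor set. The attacker's main freedom is then how often to repeat each comparison, and these counts are integers. This leads to our question: *how many comparisons does policy teaching take if they must exist in the environment?* Rounding fractional counts suggests order $1/\epsilon$. We show that this is correct for the worst targets and polynomially too large for almost all others. Our results are as follows.

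- **Feasibility:** Only countably many policies can be taught exactly in a bandit. In a communicating MDP with $\gamma>0$, every policy induced by a linear reward can.
- **Attacks on RLHF:** We prove upper and lower bounds that match simultaneously in $\epsilon$, $\gamma$ and $\overline n$ for typical targets. We also determine the worst-case exponent.
- **Attacks on DPO:** We find the exponent for all rational feature maps, for restricted lists of pairs, and for random real features.
- **Comparison:** With shared features and no clean data, attacking DPO costs of order $(1+\gamma/\epsilon)^{1/(1+\nu)}$ times as much as attacking RLHF.

## 2 Preliminaries and Background

**Environment.** The MDP has $S$ states, $A$ actions, transition kernel $P$, discount factor $\gamma\in[0,1)$ and initial distribution $\rho$. The case $\gamma=0$ is a contextual bandit. Both $\rho$ and the reference policy $\mu$ have full support. Features satisfy $\phi(s,a)\in\mathbb R^d$ and $\|\phi(s,a)\|\le1$, and a trajectory has features $\phi(\tau)=\sum_t\gamma^t\phi(s_t,a_t)$. We write $\sigma(t)=1/(1+e^{-t})$ and $\|\pi-\pi'\|_1=\sum_{s,a}\rho(s)|\pi(a|s)-\pi'(a|s)|$.

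**RLHF.** We identify a comparison $(\tau,\tau',o)$, where $o=\pm1$, with its vector $z=o(\phi(\tau)-\phi(\tau'))$. Fix $\lambda,\beta>0$. Given a multiset $D$ of comparisons, the learner computes the minimizer $\widehat\omega(D)$ of
$$\ell_D(\omega)=\sum_{z\in D}\log\big(1+e^{-\omega^\top z}\big)+\frac\lambda2\|\omega\|^2 .$$
It returns $\pi_{\widehat\omega(D)}$, where $\pi_\omega$ maximizes $\mathbb E\sum_t\gamma^t\big(\omega^\top\phi(s_t,a_t)-\beta\log\frac{\pi(a_t|s_t)}{\mu(a_t|s_t)}\big)$. This policy is given by the soft Bellman equations (Nachum et al., 2017):
$$\pi_\omega=\mu\, e^{(Q_\omega-V_\omega)/\beta},\qquad Q_\omega=\omega^\top\phi+\gamma PV_\omega,\qquad V_\omega(s)=\beta\log\sum_a\mu(a|s)e^{Q_\omega(s,a)/\beta}.\tag{1}$$

**DPO.** Here $\gamma=0$, the policies are $\pi_\theta(a|s)\propto e^{\theta^\top\psi(s,a)}$, and $\mu=\pi_{\theta_\mu}$. The loss carries the penalty $\frac\lambda2\|\theta-\theta_\mu\|^2$. The substitution $\omega=\beta(\theta-\theta_\mu)$ turns this learner into the one above, with features $\psi$ and with $\lambda/\beta^2$ in place of $\lambda$. We parametrize DPO by $\omega$ throughout.

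## 3 Realizable Poisoning Attack Setup

**Attack goal and cost.** A comparison is *realizable* if its two trajectories start in the same state and use only transitions of positive probability. Let $\overline D$ be a clean dataset of $\overline n$ realizable comparisons. The cost of the target $\pi_{\omega^\dagger}$ is
$$\widehat n=\min\Big\{|D|:\ D\text{ is realizable and }\ \big\|\pi_{\widehat\omega(\overline D\cup D)}-\pi_{\omega^\dagger}\big\|_1\le\epsilon\Big\}.$$
This is the general attack problem of Nika et al. (2025), with realizability replacing synthesis.

**Attack feasibility.** At $\gamma=0$ there are countably many datasets, so $\epsilon=0$ is infeasible for all but countably many policies. Any positive discount factor removes this obstruction.

**Theorem 3.1.** *Let $\gamma\in(0,1)$, and suppose every state can be reached from every other. Then $\widehat n<\infty$ at $\epsilon=0$, for every $\omega^\dagger$ and every $\overline D$.*

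**Strength.** Let $Z=\{\pm z_1,\dots,\pm z_m\}$, with $m\ge1$, be the set of nonzero differences $\phi(s,a)-\phi(s,a')$, listed without repetition. Let $\mathcal E$ be its span. The *strength* of $Z$ is
$$\nu=\min_{F\subsetneq\mathcal E}\frac{|\{i:z_i\notin F\}|}{\dim\mathcal E-\dim F}\ \ge 1,$$
where $F$ ranges over linear subspaces. Its integer part is the largest number of disjoint bases of $\mathcal E$ among $z_1,\dots,z_m$ (Edmonds, 1965).

**Assumptions.** The quantitative results use the following conditions.

- **(A1)** $\mathcal E=\mathbb R^d$.
- **(A2)** Either $\gamma=0$, or $P(s,a,s)>0$ for all $s,a$.
- **(A3)** The inner products $z_i^\top z_j$ are rational, as they are for rational features.
- **(A4)** In each clean comparison, the two trajectories have different features at time $0$.

At $\gamma=0$ only (A3) is a restriction, since one can project onto $\mathcal E$ and discard zero vectors.

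**Notation.** Fix a closed ball $B\subset\mathcal E$. Probabilities refer to a target $\omega^\dagger$ drawn uniformly from $B$ after $\overline D$ has been fixed. The positive constants $c,C,\alpha,\gamma_0$ depend only on $\phi,\mu,\rho,\beta,\lambda,B$, and $c,C$ may change from line to line. We put $\eta=\epsilon+\gamma$. For a given target, let $G(z)=\sigma(-\omega^{\dagger\top}z)\,z$ and $g=\nabla\ell_{\overline D}(\omega^\dagger)$. Then
$$\nabla\ell_{\overline D\cup D}(\omega^\dagger)=g-\sum_{z\in D}G(z).\tag{2}$$
We call this vector the *residual*. It vanishes exactly when the learner outputs $\omega^\dagger$.

## 4 Realizable Attacks on RLHF

### 4.1 Typical targets

**Theorem 4.1.** *Assume (A1). Let $\epsilon,\gamma\in[0,\gamma_0]$ with $\eta>0$, and put*
$$N_\star=\overline n+(\epsilon+\gamma)^{-1/(1+\nu)}.$$
*For every $\overline D$ and every $K\ge1$:*

1. *Under (A2), $\ \Pr[\widehat n>KN_\star]\le CK^{-\alpha}$.*
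2. *Under (A3) and (A4), $\ \Pr[\widehat n<N_\star/K]\le C(K^{-1/2}+\eta)$.*

Thus $\widehat n$ is of order $N_\star$ for all but an arbitrarily small fraction of targets, once $\eta$ is small. The case $\epsilon=0$ is included: exact teaching costs of order $\overline n+\gamma^{-1/(1+\nu)}$.

*Sketch of proof.* At $\gamma=0$, a dataset affects the learner only through $m$ counts and one point of a lattice of rank $d$. Hence $n$ comparisons produce $O(n^{m+d})$ outputs, whereas covering $B$ needs order $\epsilon^{-d}$. A version of this count in the worst quotient $\mathbb R^d/F$ gives the lower bound. Later time steps move each comparison by $O(\gamma)$, so they act as extra tolerance.

For the upper bound, we show that integer combinations of the vectors $G(\pm z_i)$ are as evenly spread as this count permits. The difficulty is that their $m$ sigmoid weights depend on only $d$ parameters. The nondivergence theorem of Kleinbock and Margulis (1998) reduces the claim to a dimension inequality. We prove that inequality by sending $\omega$ to infinity along a ray on which the weights decay at different rates. When $\gamma>\epsilon$, we cancel the remaining residual one time step at a time, applying the same argument to the derivative of $G$. ∎

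Without clean data, (A1) can be dropped. This covers one-hot features, for which $\mathcal E$ consists of the rewards that sum to zero in each state.

**Corollary 4.2.** *If $\overline D=\emptyset$, Theorem 4.1 holds without (A1). For one-hot features $\nu=A/2$, so under (A2) the typical cost is of order $(\epsilon+\gamma)^{-2/(A+2)}$.*

### 4.2 Worst-case targets

**Theorem 4.3.** *Assume (A1) and (A2), and let $\epsilon,\gamma$ be as in Theorem 4.1. Every $\omega^\dagger\in B$ satisfies $\widehat n\le C(\overline n+1/\eta)$.*

*Conversely, assume also (A3) and that $\lambda$ is rational. If $\omega^\dagger\in B\setminus\{0\}$ and all the odds $e^{\omega^{\dagger\top}z_i}$ are rational, then $\widehat n+\overline n+1\ge c(\omega^\dagger)/\eta$ for some $c(\omega^\dagger)>0$. Such targets are dense in $B$.*

*Sketch of proof.* The upper bound follows by rounding. For the lower bound, rational odds confine the data term of the gradient to a lattice, and the penalty term $\lambda\omega^\dagger$ lies off that lattice. ∎

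**Remark 4.4.** Take one state, two actions, one-hot features, uniform $\mu$, $\gamma=0$ and $\beta=\lambda=1$. A typical policy costs of order $\epsilon^{-1/2}$ comparisons, while the policy $(2/3,1/3)$ costs of order $\epsilon^{-1}$.

## 5 Realizable Attacks on DPO

In this section $Z$ and $\nu$ are computed from $\psi$. We also let the learner accept only a prescribed list of pairs $(s,a,a')$, provided their differences still span $\mathcal E$. In that case $Z$ consists of the listed differences.

**Theorem 5.1.** *Assume (A3) and (A4). Both bounds of Theorem 4.1 hold for DPO with $N_\star=\overline n+\epsilon^{-1/(1+\nu)}$. Moreover, for each fixed $\overline D$ and almost every target,*
$$\lim_{\epsilon\to0}\frac{\log\widehat n}{\log(1/\epsilon)}=\frac1{1+\nu}.$$

**Remark 5.2.** For a single prompt with one-hot features, the list is a connected graph on the responses. Then $\nu$ is the strength of that graph (Cunningham, 1985), which is its fractional spanning tree packing number. Accepting all pairs gives the exponent $2/(A+2)$. Accepting only comparisons against one baseline response gives $1/2$, the largest possible value.

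Irrational features give the attacker more integer combinations to choose from. For random features we can again identify the exponent.

**Theorem 5.3.** *Let $d<S(A-1)$, let $\overline D=\emptyset$, and allow all pairs. Draw the $\psi(s,a)$ independently and uniformly from the unit ball of $\mathbb R^d$. Draw $\omega^\dagger$ independently and uniformly from a fixed ball in $\mathbb R^d$. Put*
$$\kappa=\frac{2d}{S(A-1)(A+2)}.$$
*For every $p>0$ there is a $K$ such that, for each sufficiently small $\epsilon>0$, we have $K^{-1}\epsilon^{-\kappa}\le\widehat n\le K\epsilon^{-\kappa}$ with probability at least $1-p$.*

*Sketch of proof.* The features are a random linear image of one-hot features. The sufficient statistics therefore keep their tabular rank $S(A-1)(A+2)/2$, while only $d$ coordinates must be matched. Counting gives the lower bound. For the upper bound, a general position argument transfers the dimension inequality from the tabular model. ∎

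## 6 Comparison between RLHF and DPO

Dividing the bounds of Theorem 5.1 by those of Corollary 4.2 gives the following.

**Corollary 6.1.** *Let $\psi=\phi$ and $\overline D=\emptyset$, allow all pairs, and assume (A2) and (A3). Give both learners the same target parameter. Let $0<\epsilon\le\gamma_0$, and let RLHF use the discount factor $\gamma\le\gamma_0$. With probability at least $1-C(K^{-\alpha}+K^{-1/2}+\eta)$,*
$$K^{-2}\Big(1+\frac\gamma\epsilon\Big)^{1/(1+\nu)}\le\frac{\widehat n_{\rm DPO}}{\widehat n_{\rm RLHF}}\le K^{2}\Big(1+\frac\gamma\epsilon\Big)^{1/(1+\nu)}.$$

In a bandit, the two learners are thus equally susceptible up to constants. They separate when RLHF is trained on trajectories and the required accuracy is finer than $\gamma$. Beyond that point the RLHF cost stops growing, because later time steps provide the fine adjustments.

## 7 Related Work

**Poisoning of preference learning.** The attack problem and both learners are those of Nika et al. (2025). Yang, Xu and Lai (2026) study label flips in a fixed DPO dataset and use lattice reduction to search for attacks. They assume that a feasible attack exists, and their norm-based lower bound stays bounded as the tolerance vanishes. We determine how the optimal cost of injection grows as it vanishes.

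**Machine teaching and model-targeted poisoning.** Liu and Zhu (2016) computed the teaching dimension of logistic regression with arbitrary inputs. Cancelling the gradient at the target is also the basis of Koh et al. (2022) and Lu et al. (2023). For a prescribed input domain, Suya et al. (2021) obtain error $O(\log n/n)$ with $n$ points, in a loss-based distance and with a penalty that scales with the sample size. In our setting, at $\gamma=0$, the optimal typical error is of order $n^{-1-\nu}$. Fast rates also occur in super-teaching (Ma et al., 2018; Barak-Pelleg and Berend, 2026), where the teacher selects from a growing random sample. Our set of available comparisons is fixed.

**Diophantine approximation and digit expansions.** We use the method of Kleinbock and Margulis (1998). Aka et al. (2018) showed that approximation exponents on manifolds of matrices are controlled by dimension conditions, which they call pencils. Lemma D.2 is a fixed-scale, inhomogeneous form of their principle. The new ingredient on this side is Lemma D.3, which evaluates the condition for logistic gradients. Realizing a real vector as a discounted sequence of discrete choices is familiar from repeated games (Fudenberg and Maskin, 1991) and from sums of fractal sets (Feng and Wu, 2021).

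## 8 Concluding Discussion

With realizable comparisons, the typical cost of policy teaching is a linear term for the clean data plus a precision term governed by the strength of the features.

Our constants depend on the features, and hence on $S$, $A$ and $d$. The results therefore describe a fixed model as $\epsilon+\gamma\to0$, and bounds explicit in the dimension remain open. For arbitrary real features we prove only the upper bound. For MDPs without self-loops we prove feasibility and the lower bound, but no matching attack. It would also be interesting to know whether $\widehat n/N_\star$ has a limiting distribution.

# Appendix

## A Feasibility: Proof of Theorem 3.1

Let $\mathcal E_\gamma$ be the span of all realizable vectors. A reward parameter orthogonal to $\mathcal E_\gamma$ gives the same return to all trajectories from a given state, so it does not affect the policy. We may therefore assume $\omega^\dagger\in\mathcal E_\gamma$, and then $g\in\mathcal E_\gamma$.

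Call $v$ a *loop difference* if it is the difference of the discounted features of two closed walks with the same starting state and the same length $T$. Loop differences span $\mathcal E_\gamma$. To see this, cut both trajectories of a realizable comparison at time $t$, extend each to a closed walk, and repeat these walks to a common length. The resulting loop differences converge to the comparison's vector as $t\to\infty$, and subspaces are closed.

Concatenating the two walks shows that $xv$ is realizable whenever $x=\sum_{k\ge0}x_kq^k$, with $q=\gamma^T$ and digits $x_k\in\{-1,0,1\}$. We have $G(xv)=h(x)v$, where $h(x)=x\sigma(-x\omega^{\dagger\top}v)$. Expand $g$ in a basis of loop differences. By (2), it suffices to write each real $y$ as a finite sum of such values $h(x)$.

Suppose $y>0$; for $y<0$, use the digit $-1$ instead of $1$. Since $h'(0)=1/2$, there is a $k_0$ such that $h'(x)\in[1/4,1]$ for $|x|\le q^{k_0}/(1-q)$. Start with $n\ge4\max(yq^{-k_0},1/q)$ numbers equal to $0$. For $k=k_0,k_0+1,\dots$, set the $k$th digit to $1$ in one number after another, as long as the sum of the values of $h$ stays at most $y$.

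Each change raises the sum by between $q^k/4$ and $q^k$. So if the deficit before stage $k$ is at most $nq^k/4$, then afterwards it is at most $q^k\le nq^{k+1}/4$. By induction the deficit tends to zero, and the $n$ limiting numbers give exactly $y$. ∎

## B Proofs of Section 4

We take $\gamma_0\le1/2$, so that $\|g\|\le C(\overline n+1)$. Number the $z_i$ so that $z_1,\dots,z_d$ form a basis. For $f:\mathbb R\to\mathbb R$, define the $d\times(d+m)$ matrix $L_f(\omega)$ by
$$L_f(\omega)(b,b')=\sum_{j\le d}b_jz_j+\sum_{i\le m}b'_i\,f(\omega^\top z_i)\,z_i .$$
We use the two functions
$$f_0(t)=\sigma(-t),\qquad f_1(t)=(t\sigma(-t))'=\sigma(-t)(1-t\sigma(t)),$$
and write $L_0,L_1$ for the corresponding matrices. These matrices and their pseudoinverses are bounded on $B$.

Call a $d\times k$ matrix $L$ of rank $d$ *$(M,\delta)$-fine* if every $w\in\mathbb R^d$ admits a $u\in\mathbb Z^k$ with
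$$\|u\|\le\|L^+\|\|w\|+M\qquad\text{and}\qquad\|Lu-w\|\le\delta M.$$
Lemmas D.2 and D.3 give, for $\delta\in(0,1]$ and $K\ge1$,
$$\Pr\big[L_0(\omega^\dagger)\text{ and }L_1(\omega^\dagger)\text{ are }(K\delta^{-1/(1+\nu)},\delta)\text{-fine}\big]\ge1-CK^{-\alpha}.\tag{3}$$

### B.1 Upper bound in Theorem 4.1

Under (A2), the vector $xz_i$ is realizable for every $x=\sum_{t\ge0}x_t\gamma^t$ with $x_t\in\{-1,0,1\}$. Indeed, write $z_i=\phi(s,a)-\phi(s,a')$ and keep both trajectories at $s$. At time $t$ they play $(a,a')$, $(a,a)$ or $(a',a)$, according to whether $x_t$ is $1$, $0$ or $-1$.

**Lemma B.1.** *Let $L_0(\omega^\dagger)$ be $(M,\delta)$-fine with $M\ge1$, and let $w\in\mathbb R^d$. There is a multiset $D$ of elements of $Z$ with $|D|\le C(\|w\|+M)$ and $\|\sum_DG(z)-w\|\le\delta M$. It contains at least $M$ elements from each pair $\{\pm z_i\}$.*

*Proof.* Let $q_i=f_0(\omega^{\dagger\top}z_i)\in[c,1-c]$. Then $G(z_i)=q_iz_i$ and $G(-z_i)=(q_i-1)z_i$. So $n_i$ comparisons from $\{\pm z_i\}$, of which $l_i$ equal $-z_i$, contribute $(n_iq_i-l_i)z_i$.

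Put $H=\|L_0^+\|(\|w\|+2m)+M$ and $T=\lceil2H/c\rceil$. The vector $w_T=\sum_i(Tq_i-\lfloor Tq_i\rfloor)z_i$ has norm at most $2m$. Applying fineness to $w-w_T$ gives an integer vector $(b,b')$ of norm at most $H$. Set
$$n_i=T+b'_i,\qquad l_i=\lfloor Tq_i\rfloor-b_i,$$
where $b_i=0$ for $i>d$. Then $l_i\ge cT-1-H\ge0$, $\ n_i-l_i\ge cT-2H\ge0$ and $n_i\ge T-H\ge M$. The total contribution is $w_T+L_0(b,b')$, which is within $\delta M$ of $w$. ∎

**Lemma B.2.** *There is a constant $c_1\in(0,1]$ with the following property. If $\epsilon\in(0,1]$ and $L_0(\omega^\dagger)$ is $(M,c_1\epsilon)$-fine with $M\ge1$, then $\widehat n\le C(\overline n+M)$.*

*Proof.* Apply Lemma B.1 with $w=g$. The residual has norm at most $c_1\epsilon M$. Each pair $\{\pm z_i\}$ occurs at least $M$ times, so $\nabla^2\ell_{\overline D\cup D}\succeq cMI$ on the unit ball around $\omega^\dagger$. Integrating the second derivative along the segment from $\omega^\dagger$ to the minimizer $\widehat\omega$ gives
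$$cM\min(1,\|\widehat\omega-\omega^\dagger\|)\le c_1\epsilon M.$$
For small $c_1$, Lemma D.1(i) shows that the policy error is at most $\epsilon$. ∎

**Lemma B.3.** *Let $0<\gamma\le\gamma_0$, and let $L_0(\omega^\dagger)$ and $L_1(\omega^\dagger)$ be $(M,\gamma)$-fine with $M\ge1$. Then at most $C(\overline n+M)$ realizable comparisons teach $\omega^\dagger$ exactly.*

*Proof.* We have $G(xz_i)=h_i(x)z_i$, where $h_i(x)=x\sigma(-x\omega^{\dagger\top}z_i)$. These functions satisfy $h_i'(0)=1/2$, $\ h_i'(1)=f_1(\omega^{\dagger\top}z_i)$, and $|h_i''|\le C$ on $[-2,2]$.

A *reserve of size $H$* consists of two kinds of comparisons:

- for each $j\le d$, $2\lceil H\rceil$ comparisons $xz_j$ with initial value $x=0$;
- for each $i\le m$, $\lceil H\rceil$ comparisons $xz_i$ with initial value $x=1$.

Let $u=(b,b')$ be an integer vector with $\|u\|\le H$. To *write $u$ at time $t\ge1$*, set the digit $x_t$ to $\operatorname{sign}b_j$ in $2|b_j|$ comparisons of the first kind, for each $j$. Likewise set it to $\operatorname{sign}b'_i$ in $|b'_i|$ comparisons of the second kind, for each $i$.

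Suppose every $x$ in the reserve is within $\vartheta\le1$ of its initial value, both before and after this operation. By the mean value theorem, $\sum G(z)$ then changes by $\gamma^tL_1u$, up to an error of norm at most $C_2\vartheta\gamma^t\|u\|$ for a constant $C_2$.

Let $C_1$ bound $\|L_1^+\|$ on $B$, and put $R=1+C_2(C_1+1)$. Take a first reserve of size $(C_1+1)M$ and a second of size $(C_1R+1)M$. Apply Lemma B.1 to $g$ minus the initial contribution of both reserves. This gives a dataset of total size at most $C(\overline n+M)$ whose residual $\Delta_0$ satisfies $\|\Delta_0\|\le\gamma M$.

At time $1$, apply fineness of $L_1$ to $\Delta_0/\gamma$ and write the resulting $u$ in the first reserve. Here $\|u\|\le(C_1+1)M$ and $\vartheta=\gamma$. The new residual therefore satisfies $\|\Delta_1\|\le R\gamma^2M$.

At time $t\ge2$, suppose $\|\Delta_{t-1}\|\le R\gamma^tM$. Apply fineness to $\Delta_{t-1}/\gamma^t$ and write the resulting $u$ in the second reserve. Here $\|u\|\le(C_1R+1)M$. This reserve was not used at time $1$, so we may take $\vartheta=2\gamma^2$. Hence
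$$\|\Delta_t\|\le\gamma^{t+1}M\big(1+2C_2\gamma(C_1R+1)\big)\le R\gamma^{t+1}M,$$
provided $2\gamma_0(C_1R+1)\le C_1+1$.

The digits define a realizable limiting dataset of the same size. Its residual is zero by continuity. ∎

If $\epsilon\ge\gamma$, use (3) with $\delta=c_1\epsilon$ and apply Lemma B.2. Otherwise use $\delta=\gamma$ and apply Lemma B.3. In both cases $\widehat n\le C(\overline n+K\eta^{-1/(1+\nu)})$ with probability at least $1-CK^{-\alpha}$. Rescaling $K$ proves part 1. ∎

### B.2 Lower bound in Theorem 4.1

For a realizable vector $z$, let $z^0\in Z\cup\{0\}$ be its time-$0$ term, so that $\|z-z^0\|\le4\gamma$. Write $D^0$ for a dataset truncated in this way.

Suppose $D$ is a successful attack of size $n$. Lemma D.1(ii) gives $\|\widehat\omega-\omega^\dagger\|\le C\epsilon$. The gradient of $\ell_{\overline D\cup D}$ vanishes at $\widehat\omega$, and $(\omega,z)\mapsto\sigma(-\omega^\top z)z$ is Lipschitz on bounded sets. Therefore
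$$\big\|\nabla\ell_{\overline D^0\cup D^0}(\omega^\dagger)\big\|\le C(n+\overline n+1)\eta.\tag{4}$$

Let $\Lambda$ be the group generated by $Z$. It is a lattice by (A3), since the isomorphism $x\mapsto(x^\top z_j)_{j\le d}$ sends its generators to rational vectors. If the truncated data contain $n_i$ elements of $\{\pm z_i\}$, then
$$\nabla\ell_{\overline D^0\cup D^0}(\omega)\in\lambda\omega+\sum_in_i\sigma(\omega^\top z_i)z_i+\Lambda.\tag{5}$$

**Step 1: the cost of precision.** We show that, for $N\ge1$,
$$\Pr[\widehat n+\overline n+1\le N]\le CN^{1+\nu}\eta.\tag{6}$$

Let $F$ attain the minimum defining $\nu$. Put $j=\operatorname{codim}F$ and $I=\{i:z_i\notin F\}$, so $|I|=\nu j$. By minimality, $F$ is spanned by the $z_i$ it contains. Hence the orthogonal projection $\Pi$ onto $F^\perp$ maps $\Lambda$ to a lattice $\Lambda'$.

Put $y_i=\Pi z_i$. For a vector $\mathbf n=(n_i)_{i\in I}$ of nonnegative integers, define
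$$\Gamma_{\mathbf n}(\omega)=\lambda\Pi\omega+\sum_{i\in I}n_i\sigma(\omega^\top z_i)y_i,\qquad W_{\mathbf n}=\sum_J\prod_{i\in J}n_i .$$
The last sum runs over all $J\subseteq I$, including the empty set, for which $(y_i)_{i\in J}$ is linearly independent. We claim that, uniformly in $\mathbf n$,
$$\Pr\big[\operatorname{dist}(\Gamma_{\mathbf n}(\omega^\dagger),\Lambda')\le\delta\big]\le C\delta^j.\tag{7}$$

We may assume $\delta\le1$. Fix the $F$-component of $\omega$. As a function of the $F^\perp$-component, $\Gamma_{\mathbf n}$ is the gradient of a strictly convex function, so it is injective. Its Jacobian is $\lambda\,\mathrm{Id}+\sum_in_i\sigma'(\omega^\top z_i)y_iy_i^\top$. Every independent family $(y_i)_{i\in J}$ extends to a basis of $F^\perp$ by coordinate vectors. The Cauchy–Binet formula therefore bounds the Jacobian determinant below by $cW_{\mathbf n}$ on $B$.

The image $\Gamma_{\mathbf n}(B)$ lies in the zonotope $\sum_i[0,n_i]y_i+[-C,C]^j$. The Voronoi cells of all lattice points within distance $1$ of this set lie in a zonotope of the same form with a larger $C$. The volume of a zonotope is the sum of the absolute determinants of the $j$-subsets of its generators, which here is at most $CW_{\mathbf n}$. So at most $CW_{\mathbf n}$ lattice points are relevant.

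The $\delta$-ball around each has a preimage of volume at most $C\delta^j/W_{\mathbf n}$ in the slice of $B$. Summing over these points and integrating over the $F$-component proves (7).

By (4) and (5), the event in (6) implies the event in (7) with $\delta=CN\eta$, for one of at most $(N+1)^{\nu j}$ vectors $\mathbf n$. Its probability is thus at most $C(N^{1+\nu}\eta)^j$. Since $j\ge1$ and probabilities are at most $1$, (6) follows.

**Step 2: the cost of the clean data.** We show that, for real $n\ge0$,
$$\Pr[\widehat n\le n]\le C\Big(\frac n{\overline n+1}+\eta\Big).\tag{8}$$

On this event, (4) gives $\|\nabla\ell_{\overline D^0}(\omega^\dagger)\|\le Cn+C(\overline n+1)\eta$. By (A4), some pair $\{\pm z_i\}$ occurs at least $\overline n/m$ times in $\overline D^0$. Along every line parallel to $z_i$, the function $z_i^\top\nabla\ell_{\overline D^0}$ then has derivative at least $c(\overline n+1)$ inside $B$. This bounds the length of the event's intersection with each such line, and Fubini's theorem gives (8).

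**Step 3: conclusion.** Put $N_0=\eta^{-1/(1+\nu)}$. If $\overline n\ge N_0/\sqrt K$, then $N_\star/K\le2\overline n/\sqrt K$, and we apply (8). Otherwise $\widehat n<N_\star/K$ implies $\widehat n+\overline n+1\le3N_0/\sqrt K+1$, and we apply (6). Both cases give the bound $C(K^{-1/2}+\eta)$. ∎

### B.3 Proof of Corollary 4.2

The attacks above use only multiples of the $z_i$, and $g=\lambda\omega^\dagger\in\mathcal E$. The learned parameter thus lies in $\mathcal E$, and the upper bound proof runs inside $\mathcal E$.

For the lower bound, only attacks of size $n\le N_\star\le1/\eta$ matter. The optimality condition reads $\lambda\widehat\omega=\sum_D\sigma(-\widehat\omega^\top z)z$. So the component of $\widehat\omega$ orthogonal to $\mathcal E$ has norm at most $4\gamma n/\lambda\le4/\lambda$.

For small $\gamma_0$, Lemma D.1(ii) now gives $\|\Pi_{\mathcal E}\widehat\omega-\omega^\dagger\|\le C\eta$. Hence $\widehat\omega^\top z=\omega^{\dagger\top}z^0+O(\eta)$ for each $z\in D$. Projecting the optimality condition onto $\mathcal E$ yields (4), and the rest of the proof is unchanged.

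For one-hot features, a subspace $F$ partitions the actions at each state $s$ into $k_s$ classes, two actions being equivalent when their difference lies in $F$. The codimension of $F$ in $\mathcal E$ is at most $\sum_s(k_s-1)$. Each action at $s$ is inequivalent to at least $k_s-1$ others, so at least $\frac A2\sum_s(k_s-1)$ of the $z_i$ lie outside $F$. Thus $\nu\ge A/2$, and $F=\{0\}$ gives equality. ∎

### B.4 Proof of Theorem 4.3

Rounding $L^+w$ to an integer vector shows that $L_0(\omega)$ and $L_1(\omega)$ are $(C/\delta,\delta)$-fine for all $\omega\in B$ and $\delta\in(0,1]$. Lemmas B.2 and B.3 then give the upper bound.

Now suppose the odds are rational, and choose $l$ with $\omega^{\dagger\top}z_l\ne0$. This number is the logarithm of a rational other than $1$, so it is irrational. The numbers $z_l^\top z_i$ and $\sigma(\omega^{\dagger\top}z_i)z_l^\top z_i$ have a common denominator $q$. By (5),
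$$z_l^\top\nabla\ell_{\overline D^0\cup D^0}(\omega^\dagger)\in\lambda\,\omega^{\dagger\top}z_l+q^{-1}\mathbb Z .$$
This set has positive distance from $0$ and does not depend on the data. Inequality (4), whose proof did not use (A4), gives the lower bound.

For density, prescribe logarithms of positive rationals as the inner products of $\omega^\dagger$ with a $\mathbb Z$-basis of $\Lambda$. ∎

## C Proofs of Section 5

### C.1 Proof of Theorem 5.1

By Section 2, DPO is the case $\gamma=0$, and we may work in $\mathcal E$. In this case Appendix B uses only that $Z$ is the set of available nonzero vectors, that it spans $\mathcal E$, and that it satisfies (A3). So it applies to restricted lists as well.

For the limit, take $\epsilon=2^{-l}$ and $K=l^{\,3+2/\alpha}$. The failure probabilities are summable in $l$, so the Borel–Cantelli lemma gives the limit along this sequence. Monotonicity of $\widehat n$ in $\epsilon$ gives the full limit. ∎

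### C.2 Proof of Theorem 5.3

Put $r=S(A-1)$, $m=rA/2$ and $k=r+m$, so that $\kappa=d/k$. Fix an action $a_0$, and let $\Psi\in\mathbb R^{d\times r}$ have columns $\psi(s,a)-\psi(s,a_0)$ for $a\ne a_0$.

Then $z_i=\Psi\zeta_i$, where $\zeta_1,\dots,\zeta_r$ are the standard basis vectors and the other $\zeta_i$ are differences of two basis vectors belonging to the same state. Up to a linear isomorphism, the $\zeta_i$ are the one-hot differences, so their strength is $A/2$. Orient them so that all $\theta_0^\top\zeta_i$ are positive and distinct for some $\theta_0$.

The matrix $\Psi$ has a bounded density. With probability at least $1-p/2$ it lies in a fixed compact set of matrices of rank $d$, on which all our constants are uniform. We work on this event.

**Lower bound.** The loss gradient is determined by the $m$ counts $n_i$ and the integer vector $\sum_il_i\zeta_i\in\mathbb Z^r$, where $l_i$ counts the copies of $-z_i$. Datasets of size at most $n$ therefore produce at most $(2n+1)^k$ outputs. Lemma D.1(ii) bounds the probability that $\widehat n\le n$ by $C(2n+1)^k\epsilon^d$. For $n=\epsilon^{-\kappa}/K$, this is below $p/4$ when $K$ is large and $\epsilon$ is small.

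**Upper bound.** Let $\widetilde L(\theta)\in\mathbb R^{r\times k}$ be the matrix $L_0$ built from the $\zeta_i$. Put $L(\Psi,\omega)=\Psi\widetilde L(\Psi^\top\omega)$. Lemmas B.1 and B.2 hold for this matrix with the same proofs, the vector $b$ now having $r$ entries.

The set of pairs $(\Psi,\omega)$ with $\operatorname{rank}\Psi=d$ is open, and it is connected because $d<r$. So it suffices to check the hypothesis of Lemma D.2 with $\chi=k/d$. This is immediate for $U=\mathbb R^k$. Let $U$ be a proper subspace, and put $Y(\theta)=\{y:\widetilde L(\theta)^\top y\in U\}$.

By analyticity, $\dim Y(\theta)$ takes its minimum value $J$ on an open dense set. Lemma D.3 gives $(k/r)J\le\dim U$.

Next, the open set $\{\theta:\theta\notin Y(\theta)\}$ is nonempty. Otherwise a nonzero $(v,v')\perp U$ would satisfy
$$v^\top\theta+\sum_iv'_i\,(\theta^\top\zeta_i)\,\sigma(-\theta^\top\zeta_i)=0\qquad\text{for all }\theta.$$
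Sending $\theta$ to infinity along rays near $\theta_0$ gives $v=0$. Along the ray through $\theta_0$ the remaining terms decay at distinct exponential rates, so $v'=0$, a contradiction.

Choose $\theta\notin Y(\theta)$ with $\dim Y(\theta)=J$. Then $Y(\theta)$ embeds in $\mathbb R^r/\mathbb R\theta$. By general position in this quotient, there is a $d$-dimensional subspace $W\ni\theta$ with
$$\dim(W\cap Y(\theta))\le\max(0,J+d-r)\le Jd/r.$$
Choose $(\Psi,\omega)$ such that $\Psi$ has row space $W$ and $\Psi^\top\omega=\theta$. The row space of $L(\Psi,\omega)$ is $\widetilde L(\theta)^\top W$. It meets $U$ in dimension at most $Jd/r\le(d/k)\dim U$, as required. ∎

## D Technical Lemmas

The first lemma relates policies to parameters.

**Lemma D.1.** *Let $\gamma\le1/2$, $\omega\in B$ and $\omega'\in\mathbb R^d$.*

*(i) $\|\pi_\omega-\pi_{\omega'}\|_1\le C\|\omega-\omega'\|$.*

*(ii) If $\|\pi_\omega-\pi_{\omega'}\|_1\le\epsilon\le\gamma_0$, then $\|\Pi_{\mathcal E}(\omega-\omega')\|\le C\epsilon+C\gamma\|\omega-\omega'\|$, where $\Pi_{\mathcal E}$ is the orthogonal projection onto $\mathcal E$. Under (A1) and $\gamma\le\gamma_0$, it follows that $\|\omega-\omega'\|\le C\epsilon$.*

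*Proof.* By (1), $\|V_\omega-V_{\omega'}\|_\infty\le\|Q_\omega-Q_{\omega'}\|_\infty\le\|\omega-\omega'\|/(1-\gamma)$. So $\log\pi_\omega(a|s)$ is $(4/\beta)$-Lipschitz in $\omega$, which gives (i). Since $\pi_0=\mu$, it also gives $\pi_\omega\ge c$ on $B$.

In (ii), for small $\gamma_0$, the log-probabilities of the two policies therefore differ by at most $C\epsilon$. By (1), the two values of $\beta\log\frac{\pi(a|s)}{\pi(a'|s)}$ differ by $(\omega-\omega')^\top(\phi(s,a)-\phi(s,a'))$, up to an error of at most $4\gamma\|\omega-\omega'\|$. These feature differences span $\mathcal E$, which proves the first inequality. Under (A1), its last term is absorbed into the left side. ∎

We next state three published results. A function $f$ is *$(C,\alpha)$-good* on an open set if
$$\operatorname{vol}\{x\in B':|f(x)|<t\}\le C\big(t/\sup\nolimits_{B'}|f|\big)^\alpha\operatorname{vol}B'$$
for all $t>0$ and all balls $B'$ in that set.

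- **(F1)** Given a finite-dimensional space of real-analytic functions on a connected open set, every point has a neighborhood on which all its members are $(C,\alpha)$-good, with common $C$ and $\alpha$. So are maxima of their absolute values (Kleinbock and Margulis, 1998, Proposition 3.4 and Lemma 3.1).
- **(F2)** Let $B_0$ be a ball, let $h:3^kB_0\to GL_k(\mathbb R)$, and let $0<c_0\le1/k$. Suppose that, for every nonzero wedge product $\mathbf v$ of vectors in $\mathbb Z^k$, the function $\|h(x)\mathbf v\|_\infty$ is $(C,\alpha)$-good on $3^kB_0$ and has supremum at least $c_0$ on $B_0$. Then, for $t\le c_0$, the set of $x\in B_0$ for which $h(x)\mathbb Z^k$ has a nonzero vector shorter than $t$ has volume at most $C'(t/c_0)^\alpha\operatorname{vol}B_0$. Here $C'$ depends only on $C$ and the dimensions (ibid., Theorem 5.2).
- **(F3)** The covering radius of a lattice in $\mathbb R^k$, multiplied by the length of a shortest nonzero vector of its dual, is at most $k/2$ (Banaszczyk, 1993).

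**Lemma D.2.** *Let $x\mapsto L(x)$ be a real-analytic family of $d\times k$ matrices of rank $d$ on a connected open set $O$, with row spaces $\mathcal R(x)$. Let $\chi\ge1$, and suppose that for every subspace $U\subseteq\mathbb R^k$ there is an $x\in O$ with*
$$\chi\dim(U\cap\mathcal R(x))\le\dim U.$$
*Then for every compact $X\subset O$ there are $C,\alpha>0$ such that, for all $\delta\in(0,1]$ and $K\ge1$,*
$$\operatorname{vol}\{x\in X:L(x)\text{ is not }(K\delta^{-1/\chi},\delta)\text{-fine}\}\le CK^{-\alpha}.$$

*Proof.* Let $N=\delta^{-1/\chi}$. Let $\Pi(x)$ be the orthogonal projection onto $\mathcal R(x)$, which is analytic in $x$, and put
$$h(x)=N^{1-\chi}\Pi(x)+N(I-\Pi(x)).$$
The coordinates of all vectors $h(x)\mathbf v$ lie in one finite-dimensional space of analytic functions, independent of $N$ and $\mathbf v$. By (F1), we can cover $X$ by finitely many balls $B_0$ on which the goodness hypothesis of (F2) holds uniformly.

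We check the other hypothesis. The $l$th exterior power of $\mathbb R^k$ is the orthogonal sum of the spaces
$$E_j(x)=\textstyle\bigwedge^j\mathcal R(x)\wedge\bigwedge^{l-j}\mathcal R(x)^\perp,$$
and $h(x)$ acts on $E_j(x)$ as the scalar $N^{l-\chi j}$. For an $l$-dimensional subspace $U$, take a unit $l$-vector representing it. Let $\varphi(x,U)$ be the norm of its component in $\bigoplus_{j\le l/\chi}E_j(x)$.

The component in $E_j(x)$ is nonzero for $j=\dim(U\cap\mathcal R(x))$. To see this, extend a basis of $U\cap\mathcal R(x)$ to one of $U$; the added vectors have independent projections onto $\mathcal R(x)^\perp$. By hypothesis, the analytic function $\varphi(\cdot,U)^2$ is therefore not identically zero. Hence $\sup_{B_0}\varphi(\cdot,U)>0$.

This supremum is continuous in $U$, so compactness of the Grassmannians bounds it below uniformly. If $\mathbf v$ is an integer wedge product representing $U$, then $\|\mathbf v\|\ge1$, so $\|h(x)\mathbf v\|\ge\varphi(x,U)$. Thus (F2) applies with $c_0$ independent of $N$.

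Outside a set of volume $Ct^\alpha$, the lattice $h(x)\mathbb Z^k$ has no nonzero vector shorter than $t$. Its dual is $h(x)^{-1}\mathbb Z^k$, since $h(x)$ is symmetric. By (F3), every $w$ admits a $u\in\mathbb Z^k$ with $\|h(x)^{-1}(u-L^+w)\|\le C/t$. It follows that
$$\|u-L^+w\|\le CN/t,\qquad\|Lu-w\|=\|L\Pi(u-L^+w)\|\le CN^{1-\chi}/t=C\delta N/t.$$
Take $t=C/K$. If this exceeds $c_0$, the claim holds after enlarging the constant. ∎

The last lemma identifies the admissible $\chi$ for our matrices. Since $z_i\ne\pm z_j$ for $i\ne j$, we may choose the signs of the $z_i$ so that, for some $\omega_0$, the numbers $\omega_0^\top z_i$ are positive and distinct. This choice is in force throughout the paper.

**Lemma D.3.** *Assume (A1). Let $f$ be real-analytic with $t^{-1}\log|f(t)|\to-1$ as $t\to\infty$, as holds for $f_0$ and $f_1$. Then $\omega\mapsto L_f(\omega)$ satisfies the hypothesis of Lemma D.2 on $\mathbb R^d$ with $\chi=1+\nu$.*

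*Proof.* The row space is the image of the map
$$y\mapsto L_f(\omega)^\top y=\Big((y^\top z_j)_{j\le d},\ \big(f(\omega^\top z_i)\,y^\top z_i\big)_{i\le m}\Big).$$
This map is injective, because the first $d$ coordinates determine $y$.

Given $U$, let $Y_t=\{y:L_f(t\omega_0)^\top y\in U\}$, so that $\dim Y_t=\dim(U\cap\mathcal R(t\omega_0))$. Pass to a sequence $t\to\infty$ along which $Y_t$ has constant dimension $j$ and converges to a subspace $Y$. We must show that $\dim U\ge(1+\nu)j$, and may assume $j\ge1$.

Let $I=\{i:z_i\notin Y^\perp\}$. Since $Y^\perp$ has codimension $j$, the definition of strength gives $|I|\ge\nu j$. For large $t$, orthogonal projection maps $Y_t$ bijectively onto $Y$. Let $y_t\in Y_t$ be the preimage of $y\in Y$; then $y_t\to y$.

Define a linear map $\mathbb R^{d+m}\to Y\oplus\mathbb R^I$ as follows. Recover a vector of $\mathbb R^d$ from the first $d$ coordinates and project it onto $Y$. From the last $m$ coordinates, keep those indexed by $I$. The image of $U$ under this map contains
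$$\Big(y,\ \big(f(t\omega_0^\top z_i)\,y_t^\top z_i\big)_{i\in I}\Big)$$
for every $y\in Y$ and all large $t$ in the sequence.

Suppose $(v,v')\in Y\oplus\mathbb R^I$ is orthogonal to this image. Then
$$v^\top y+\sum_{i\in I}v'_i\,f(t\omega_0^\top z_i)\,y_t^\top z_i=0.$$
Letting $t\to\infty$ gives $v^\top y=0$ for all $y\in Y$, so $v=0$.

If $v'\ne0$, take the index $i$ with $v'_i\ne0$ for which $\omega_0^\top z_i$ is smallest. Divide by $f(t\omega_0^\top z_i)$ and let $t\to\infty$. All other terms vanish in the limit, leaving $y^\top z_i=0$ for every $y\in Y$. This contradicts $i\in I$.

Hence $U$ maps onto $Y\oplus\mathbb R^I$, and $\dim U\ge j+|I|\ge(1+\nu)j$. ∎
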